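# On the Value of a Deterministic Controller Against a Markov Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by robust control without a randomizing device, we study S-rectangular robust Markov decision processes in which a deterministic history-dependent controller faces a Markov adversary. In the classification of Wang, Si, Blanchet and Zhou, this is the only case where the dynamic programming principle (DPP) fails against a time-varying adversary. We ask what the value is.

For communicating models with effective horizon $H$, we show that the value is within $O(\log H)$ of the smaller of two Bellman values: that of a randomized controller, and that of a game in which the adversary may use only noiseless transitions. A three-state example shows that the logarithm is sharp. For convex ambiguity sets with positive transition probabilities, we prove that the known sufficient condition for the DPP, the interchange of sup and inf, is also necessary.

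In general, no effective criterion exists. Whether the DPP holds is undecidable, approximating the value is NEXP-complete, and without communication the long-run value cannot be approximated by any algorithm. These results hold for convex S-rectangular ambiguity sets.

## 1 Introduction

Robust Markov decision processes (RMDPs) model a shift in the environment as the move of an adversary. Under S-rectangularity, the adversary moves without seeing the controller's current action, so a good controller may need to be unpredictable [17]. Deployed controllers, however, are often required to be deterministic, so that each decision can be reproduced from the recorded history.

Wang, Si, Blanchet and Zhou [16] determine which combinations of controller and adversary satisfy a DPP. All but one of the failures involve a time-homogeneous adversary, whose kernel stays fixed and can be exploited over time. The exception is a **deterministic history-dependent controller versus a Markov adversary**. Here the past reveals nothing about future kernels. What the controller can exploit is that the adversary does not see the past. Wang et al. give a counterexample for this case, which leaves two questions.

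1. **What is the value?** Past noise can substitute for a coin. But the adversary controls this noise, and can bias it, charge for it or switch it off.
2. **Which instances satisfy the DPP?** Interchangeability of sup and inf in the Bellman equation is sufficient [16]. Is it necessary, and if not, is there another test?

This paper answers both.

### 1.1 Results and Methodology

Let $\gamma$ be the discount factor, $H=1/(1-\gamma)$, and $v_\gamma$ the value in question. Let $u^{\rm D}_\gamma$ and $u^{\rm R}_\gamma$ solve the robust Bellman equations with deterministic and randomized actions. We introduce a third, *noiseless* Bellman equation, with solution $u^{\rm N}_\gamma$. Table 1 summarizes the results.

**Table 1.** Deterministic history-dependent controller versus Markov adversary.

| Model | Value as $H\to\infty$ | Does the DPP hold? |
|---|---|---|
| Noisy and irreducible | $u^{\rm R}_\gamma-O(1)$ (Theorem 1) | Exactly when $u^{\rm D}_\gamma=u^{\rm R}_\gamma$ (Theorem 2) |
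| Communicating | $\min\{u^{\rm R}_\gamma,u^{\rm N}_\gamma\}-O(\log H)$, sharp (Theorems 1, 3) | Undecidable (Theorem 4) |
| General | Leading term not computable (Theorem 4) | Undecidable (Theorem 4) |

The proofs treat two opposite regimes.

**Abundant noise.** The controller does not know how random its history is, because it does not observe the kernel. It can, however, count the transitions that the adversary could not have forced. We show that order $\log t$ such transitions suffice to imitate randomization at time $t$, against all Markov adversaries at once. An adversary that withholds them is confined to the noiseless game.

**Scarce noise.** After a single coin toss there are two possible histories. They act as two players who cannot communicate, and who gain by reaching the same state at the same time, since the adversary must then treat them alike. We use this to embed a two-prover game in a fully observed RMDP.

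### 1.2 Literature Review

Robust dynamic programming was developed in [9, 12, 17], and we work in the framework of [16]. The long-horizon results in [8, 15, 16] concern time-homogeneous adversaries. Suilen and Pérez [14] settle the complexity of discounted RMDPs with randomized controllers and polytopic ambiguity. Their threshold problem is PosSLP-complete under S-rectangularity, and undecidable for a fixed kernel from a non-rectangular set. Our undecidability result keeps both rectangularity and convexity.

Replacing randomization by observed noise is the classical idea of purification [1]. Neyman and Okada [11] and Gossner and Vieille [7] study repeated games with limited entropy. Their opponent sees past actions, so entropy is consumed at a linear rate. Budinich and Fortnow [5] reduce the number of coins against computationally bounded opponents. In these works the opponent does not control the random source. Our Proposition 1 adapts the random-function and union-bound argument familiar from deterministic extractors, as in [10].

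The closest work on stochastic games is by Chatterjee and Doyen [6]. They consider pure strategies against a less informed opponent who remembers its observations, and prove non-elementary memory bounds for qualitative reachability by tracking indistinguishable plays. The hardness of games with two non-communicating teammates is due to [2, 3, 13], and our tiling protocol (Lemma 1) is a variant of those constructions. The new step is its simulation by one fully informed controller (Lemma 2).

### 1.3 Remark on Paper Organization

Section 2 defines the model. Section 3 states the positive results, and Section 4 gives the counterexamples and impossibility results. Proofs are in the appendices.

## 2 Robust MDPs: Construction and Definitions

### 2.1 Policies and Bellman Equations

Let $S$ and $A$ be finite and let $r:S\times A\to\mathbb R$. Each state $s$ has a nonempty compact ambiguity set $\mathcal P_s\subset\{A\to\Delta(S)\}$, whose elements $p_s=(p_{s,a})_{a\in A}$ we call *blocks*. Write $\mathcal P=\prod_s\mathcal P_s$ and $p_{s,a}u=\sum_{s'}p_{s,a}(s')u(s')$.

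A policy $\pi\in\Pi^{\rm D}_{\rm H}$ maps each history $h_t=(x_0,a_0,\dots,x_t)$ to an action. A Markov adversary $\kappa\in\mathrm K_{\rm M}$ is a sequence of kernels $\kappa_t\in\mathcal P$. Define
$$v_\gamma(s,\pi,\kappa)=E^{\pi,\kappa}_s\sum_{t\ge0}\gamma^tr(X_t,A_t),\qquad v_\gamma(s)=\sup_{\pi\in\Pi^{\rm D}_{\rm H}}\inf_{\kappa\in\mathrm K_{\rm M}}v_\gamma(s,\pi,\kappa).$$
The initial state is deterministic, and the adversary knows $\pi$.

The robust Bellman equation is
$$u(s)=\max_{d\in\mathcal Q}\min_{p_s\in\mathcal P_s}\sum_ad(a)\,[r(s,a)+\gamma p_{s,a}u].\tag{2.1}$$
Its solution is denoted $u^{\rm D}_\gamma$ when $\mathcal Q=\{\delta_a:a\in A\}$ and $u^{\rm R}_\gamma$ when $\mathcal Q=\Delta(A)$. By [16], $u^{\rm D}_\gamma$ is the value of $\Pi^{\rm D}_{\rm H}$ against history-dependent adversaries, and $u^{\rm R}_\gamma$ is the value of randomized history-dependent policies against $\mathrm K_{\rm M}$. Neither statement needs convexity. Thus
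$$u^{\rm D}_\gamma\le v_\gamma\le u^{\rm R}_\gamma.\tag{2.2}$$
We say that *the DPP holds* if $v_\gamma(s)=u^{\rm D}_\gamma(s)$ for every $s$.

**Remark 1.** For fixed $\pi$, the probability of a finite history is affine in each block of each $\kappa_t$. By truncating the horizon, it follows that replacing every $\mathcal P_s$ by its convex hull does not change $\inf_\kappa v_\gamma(s,\pi,\kappa)$. It does not change (2.1) either. Each of our examples with finite ambiguity sets is therefore also an example with convex ones.

### 2.2 Forceable Transitions

**Definition 1.** The *forceable successors* of $(s,a)$ are
$$F(s,a)=\{s':p_{s,a}=\delta_{s'}\text{ for some }p_s\in\mathcal P_s\}.$$
A transition $(s,a,s')$ with $s'\notin F(s,a)$ is a *surprise*, and $N(h)$ is the number of surprises in a history $h$. The model is *noisy* if the directed graph of forceable transitions has no cycle, including no loop.

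By compactness we can fix $\theta\in(0,1)$ such that
$$p_{s,a}(s')\le\theta\qquad\text{for all }p_s\in\mathcal P_s,\ s'\notin F(s,a).\tag{2.3}$$
In a noisy model, every history satisfies $N(h_t)\ge\lfloor t/|S|\rfloor$.

**Assumption 1 (Communication).** For every nonempty $U\subsetneq S$ there is $(s,a)\in U\times A$ with $\min_{p_s\in\mathcal P_s}p_{s,a}(S\setminus U)>0$.

This says that every kernel in the SA-rectangular hull of $\mathcal P$ is communicating. It holds, for example, when $\mathcal P$ lies in a small enough ball around a communicating kernel.

**Definition 2.** Under Assumption 1, if every $F(s,a)$ is nonempty, let $u^{\rm N}_\gamma$ solve the *noiseless Bellman equation*
$$u(s)=\max_{a\in A}\min_{s'\in F(s,a)}[r(s,a)+\gamma u(s')].\tag{2.4}$$
Otherwise, set $u^{\rm N}_\gamma\equiv+\infty$.

## 3 Dynamic Programming Against a Markov Adversary

### 3.1 Purification

Both positive theorems rest on the following proposition. After enough surprises, a deterministic policy can make its action look random to anyone who sees only the time and the state.

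**Proposition 1.** *Fix $f:S\to A$, $d:S\to\Delta(A)$ and integers $n_t\ge0$. Let $M$ be a $\{0,1\}$-valued function on histories such that $M(h_t)=1$ implies $N(h_t)\ge n_t$, and let $M_t$ be its value on the realized history at time $t$. There is a policy $\pi\in\Pi^{\rm D}_{\rm H}$ that plays $f(X_t)$ when $M_t=0$ and satisfies*
$$\Big|E^{\pi,\kappa}_x\Big[M_t\Big(\psi(X_t,A_t)-\sum_ad(a|X_t)\psi(X_t,a)\Big)\Big]\Big|\le\varepsilon_t\|\psi\|_\infty$$
*for all $x\in S$, $\kappa\in\mathrm K_{\rm M}$, $t\ge0$ and $\psi:S\times A\to\mathbb R$, where*
$$\varepsilon_t=|S|^2|A|\sqrt{2|A|(t+1)\theta^{n_t}}.$$

The proof is in Appendix A. The same surprises are reused in every period, which is why $n_t$ need only grow logarithmically.

### 3.2 The Value

**Theorem 1.** *Under Assumption 1, there are a constant $C$ and a policy $\pi\in\Pi^{\rm D}_{\rm H}$, both independent of $\gamma$, such that for all $\gamma\in(0,1)$ and $s\in S$,*
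$$\min\{u^{\rm R}_\gamma(s),u^{\rm N}_\gamma(s)\}-C\log(1+H)\le\inf_{\kappa\in\mathrm K_{\rm M}}v_\gamma(s,\pi,\kappa)\le v_\gamma(s)\le\min\{u^{\rm R}_\gamma(s),u^{\rm N}_\gamma(s)\}.$$
*If the model is also noisy, then $u^{\rm N}_\gamma\equiv+\infty$ and $C\log(1+H)$ can be replaced by $C$.*

The proof is in Appendix B. It also shows that $(1-\gamma)v_\gamma$ converges to a constant. To leading order, the adversary has two options: suppress all noise, or concede full randomization. The deterministic Bellman equation plays no role in the formula.

**Example 1.** There is a hub $I$, and each outcome state $j\in\{\pm1,\pm3\}$ pays $j$ and returns to $I$. At $I$, the adversary chooses $y\in\{\pm1\}$ and one of two regimes. In the first regime, action $a\in\{\pm1\}$ leads to $ay$. In the second, it leads to $ay$ or $3ay$ with equal probability. These two actions are free. Four more actions cost $10$ each and lead surely to the four outcomes, so Assumption 1 holds.

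As $\gamma\uparrow1$, the normalized values $(1-\gamma)u^{\rm D}_\gamma$, $(1-\gamma)u^{\rm N}_\gamma$ and $(1-\gamma)u^{\rm R}_\gamma$ tend to $-1$, $-1/2$ and $0$. Hence $(1-\gamma)v_\gamma\to-1/2$, and both inequalities in (2.2) are strict at order $H$.

### 3.3 Necessity of Interchangeability

Wang et al. [16] show that the DPP holds under all nine of their information structures if the solution of (2.1) also solves the interchanged equation. For deterministic controllers, that equation is
$$u(s)=\min_{p_s\in\mathcal P_s}\max_{a\in A}[r(s,a)+\gamma p_{s,a}u].\tag{3.1}$$
The next theorem is a converse at every fixed discount factor.

**Theorem 2.** *Suppose the model is noisy and the matrix $(p_{s,f(s)})_{s\in S}$ is irreducible for every $p\in\mathcal P$ and $f:S\to A$. Fix $\gamma\in(0,1)$.*

1. *The DPP holds if and only if $u^{\rm D}_\gamma=u^{\rm R}_\gamma$. If it fails, then $v_\gamma(s)>u^{\rm D}_\gamma(s)$ at every state.*
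2. *If the sets $\mathcal P_s$ are convex, the DPP holds if and only if $u^{\rm D}_\gamma$ solves (3.1).*

The proof is in Appendix C. The hypotheses hold whenever $|S|\ge2$ and all kernels in $\mathcal P$ have positive entries.

## 4 Counterexamples and Impossibility Results

### 4.1 The Logarithm Is Necessary

We add a costly coin to the three-state counterexample of [16]. The states are $I,G,B$ and the actions are $+1,-1,0$. State $G$ pays $1$, state $B$ pays $-1$, and both return to $I$. At $I$, the adversary chooses $y\in\{\pm1\}$ and $z\in\{\pm\frac12\}$.

- Action $a=\pm1$ pays $0$. It leads to $G$ if $a=y$ and to $B$ otherwise.
- Action $0$, a *toss*, pays $-2$. It leads to $G$ with probability $(1+z)/2$ and to $B$ otherwise.

Assumption 1 holds, and $u^{\rm N}_\gamma\equiv+\infty$ because $F(I,0)=\emptyset$. Substitution in (2.1) gives $u^{\rm R}_\gamma(I)=0$ and $u^{\rm D}_\gamma(I)=-\gamma/(1-\gamma^2)$.

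**Theorem 3.** *In this model, $v_\gamma(I)=-\Theta(\log H)$ as $\gamma\uparrow1$.*

Thus determinism costs order $H$ against an adversary that sees the history, and exactly order $\log H$ against a Markov one. The proof, in Appendix D, shows that a policy making few tosses has biased actions, and that the adversary can then gain order $H^{1/4}$.

### 4.2 There Is No General Criterion

An *instance* has integer rewards and finite, explicitly listed ambiguity sets with rational entries. By Remark 1, the lists may equally be read as generators of convex polytopes.

**Theorem 4.**

1. *For each fixed rational $\gamma\in(0,1)$, it is undecidable whether an instance satisfies the DPP.*
2. *Given an instance, a state $s$, a rational $\lambda$ and an integer $H\ge2$ in unary, the promise problem of distinguishing $v_\gamma(s)\ge\lambda+1$ from $v_\gamma(s)\le\lambda$ is NEXP-complete.*
3. *No algorithm distinguishes instances with $v_\gamma(s)=0$ for all $\gamma$ from instances with $\liminf_{\gamma\uparrow1}(1-\gamma)v_\gamma(s)\ge1/2$.*

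*Parts 1 and 2 remain true for instances satisfying Assumption 1.*

The proof is in Appendix E. Since $\mathrm P\ne\mathrm{NEXP}$, part 2 rules out polynomial-time approximation unconditionally. In contrast, value iteration approximates both bounds in (2.2) in polynomial time when $H$ is unary. Part 3 shows that no computable formula extends Theorem 1 to all models.

## 5 Concluding Remarks

In communicating models, a deterministic controller facing a Markov adversary can be evaluated by two ordinary Bellman equations, up to a sharp logarithmic error. Two questions remain. Our policy is given by an infinite lookup table, and we do not know how compact a policy with logarithmic loss can be. We also leave open the value under the weaker assumption that each kernel in $\mathcal P$ itself is communicating.

## Appendix A. Proof of Proposition 1

Let $D=|S|^2|A|$, and let $\bar{\mathcal P}\supset\mathcal P$ be the polytope of all kernels satisfying the inequalities in (2.3). It is a product of $|S||A|$ row polytopes. At a vertex of a row polytope, all but at most one coordinate lie in $\{0,\theta\}$. So each row polytope has at most $4^{|S|}$ vertices, and $\bar{\mathcal P}$ has at most $4^D$.

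Construct a deterministic policy at random. Set $\pi(h_t)=f(x_t)$ if $M(h_t)=0$. Otherwise draw $\pi(h_t)$ from $d(\cdot|x_t)$, independently over histories. For $x,s\in S$, $a\in A$ and $\kappa_0,\dots,\kappa_{t-1}\in\bar{\mathcal P}$, put
$$Z=\sum_{h_t:\ x_t=s,\ M(h_t)=1}P^{\pi,\kappa}_x(h_t)\,\big(\mathbf 1\{\pi(h_t)=a\}-d(a|s)\big).$$

Condition on the draws at times before $t$. The weights $P^{\pi,\kappa}_x(h_t)$ are then fixed. They sum to at most $1$, and each is at most $\theta^{n_t}$, so their squares sum to at most $\theta^{n_t}$. The remaining factors are independent and centered, and each has a range of length $1$. With $e_t=\sqrt{2D(t+1)\theta^{n_t}}$, Hoeffding's inequality gives
$$\Pr(|Z|>e_t)\le2e^{-4D(t+1)}.$$

A union bound over $t$, the $D$ triples $(x,s,a)$ and all sequences of vertices gives a failure probability of at most
$$\sum_{t\ge0}2D\,4^{Dt}e^{-4D(t+1)}<0.04.$$
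Fix a policy for which no failure occurs. Since $Z$ is affine in each $\kappa_j$, the bound $|Z|\le e_t$ extends from vertices to all sequences in $\bar{\mathcal P}$. Multiply by $\psi(s,a)$ and sum over $(s,a)$. As $\varepsilon_t=|S||A|e_t$, this proves the proposition. ∎

## Appendix B. Proof of Theorem 1

After an affine change of rewards, assume $0\le r\le1$.

**Step 1: The upper bound.** By (2.2), it suffices to show $v_\gamma\le u^{\rm N}_\gamma$ when the latter is finite. Given $\pi$ and $x_0$, construct a trajectory by setting $a_t=\pi(h_t)$ and letting $x_{t+1}$ minimize $u^{\rm N}_\gamma$ over $F(x_t,a_t)$. Choose $\kappa_t$ to force this transition. The trajectory then has probability one. By (2.4),
$$r(x_t,a_t)+\gamma u^{\rm N}_\gamma(x_{t+1})\le u^{\rm N}_\gamma(x_t),$$
and summing with weights $\gamma^t$ gives the bound.

**Step 2: Gains and biases.** Let $u$ be $u^{\rm R}_\gamma$, or $u^{\rm N}_\gamma$ if that is finite. Then $0\le u\le H$, and for every $(s,a)$,
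$$u(s)\ge r(s,a)+\gamma\min_{p_s}p_{s,a}u\ge\min_{p_s}p_{s,a}u-1.$$
Let $\rho>0$ be a common lower bound for the exit probabilities supplied by Assumption 1. Order the states so that $u(s_1)\le u(s_2)\le\cdots$. Applying the assumption to $\{s_1,\dots,s_k\}$ gives
$$u(s_k)-u(s_1)\ge\rho\,\big(u(s_{k+1})-u(s_1)\big)-1.$$
By induction on $k$, the span of $u$ is bounded uniformly in $\gamma$.

Let $\mathcal T_\gamma$ be the corresponding Bellman operator. Along a subsequence $\gamma\uparrow1$, we have $(1-\gamma)u\to g$ for a constant $g\in[0,1]$, and $u-\min u\to b$. These limits satisfy $g+b=\mathcal T_1b$.

If $b$ is shifted to be nonnegative, then $\mathcal T_\gamma(gH+b)\le gH+b$. If it is shifted to be nonpositive, the reverse inequality holds. Monotonicity and contraction therefore give
$$\|u-gH\|_\infty\le\operatorname{span}(b)\qquad\text{for all }\gamma.\tag{B.1}$$

Call the resulting pairs $(g^{\rm R},b^{\rm R})$ and $(g^{\rm N},b^{\rm N})$, with $g^{\rm N}=+\infty$ if $u^{\rm N}_\gamma\equiv+\infty$. From now on, let $g=\min\{g^{\rm R},g^{\rm N}\}$.

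**Step 3: Two decision rules.** Put $b^1=b^{\rm R}$. A maximizer $d$ in its equation satisfies
$$\sum_ad(a|s)\,[r(s,a)+p_{s,a}b^1]\ge g+b^1(s)\qquad\text{for all }s,\ p_s\in\mathcal P_s.\tag{B.2}$$
We claim that there are also $f:S\to A$ and $b^0:S\to\mathbb R$ with
$$r(s,f(s))+b^0(s')\ge g+b^0(s)\qquad\text{for all }s,\ s'\in F(s,f(s)).\tag{B.3}$$

If $g^{\rm N}$ is finite, take $b^0=b^{\rm N}$ and a maximizing action. Otherwise, choose $s_1$ and $f(s_1)$ with $F(s_1,f(s_1))=\emptyset$. Given $s_1,\dots,s_{k-1}$, apply Assumption 1 to the set of remaining states. It provides a new state $s_k$ and an action $f(s_k)$ with
$$F(s_k,f(s_k))\subset\{s_1,\dots,s_{k-1}\}.$$
Then $b^0(s_k)=-k$ satisfies (B.3), because $r\ge0$ and $g\le1$.

**Step 4: The policy.** Apply Proposition 1 to $f$ and $d$ with
$$n_t=\Big\lceil\frac{5\log(t+2)}{\log(1/\theta)}\Big\rceil,\qquad M(h_t)=\mathbf 1\{N(h_t)\ge n_t\}.$$
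Then $\varepsilon_t=O((t+2)^{-2})$ is summable. Let $L$ bound the spans of $b^0$ and $b^1$. Fix $\kappa$ and $T\ge1$, and set
$$Y_t=r(X_t,A_t)-g+b^{M_t}(X_{t+1})-b^{M_t}(X_t).$$

The mode $M_t$ can fall from $1$ to $0$ only when $n_t$ increases. Hence $\{0,\dots,T-1\}$ splits into at most $2n_T+2$ intervals of constant mode. Telescoping on each interval gives
$$\sum_{t<T}\big(r(X_t,A_t)-g\big)\ge\sum_{t<T}Y_t-(2n_T+2)L.$$

In mode $0$, (B.3) gives $Y_t\ge0$ unless the transition is a surprise. At most $n_T$ surprises occur in this mode before $T$, since each increases a count that is below $n_T$. Thus
$$\sum_{t<T}(1-M_t)Y_t\ge-(1+L)n_T.$$

For mode $1$, let $\psi_t(s,a)=r(s,a)-g+(\kappa_t)_{s,a}b^1-b^1(s)$. This depends only on $(s,a)$ because the adversary is Markov. By (B.2) and Proposition 1,
$$E[M_tY_t]=E[M_t\psi_t(X_t,A_t)]\ge-(1+L)\varepsilon_t.$$

Combining these bounds, there is $C'$ such that for all $s$, $\kappa$ and $T$,
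$$E^{\pi,\kappa}_s\sum_{t<T}r(X_t,A_t)\ge gT-C'\log(1+T).\tag{B.4}$$
Average (B.4) over $T\ge1$ with weights $(1-\gamma)\gamma^{T-1}$, under which $T$ has mean $H$. By Jensen's inequality,
$$v_\gamma(s,\pi,\kappa)\ge gH-C'\log(1+H).$$
Together with (B.1), this proves the lower bound.

**Step 5: Noisy models.** An acyclic graph has a sink, so some $F(s,a)$ is empty and $u^{\rm N}_\gamma\equiv+\infty$. Use $n_t=\lfloor t/|S|\rfloor$ and $M\equiv1$ instead. The errors $\varepsilon_t$ are again summable, and the mode never changes. So (B.4) holds with a constant in place of the logarithm. ∎

## Appendix C. Proof of Theorem 2

If $u^{\rm D}_\gamma=u^{\rm R}_\gamma$, the DPP follows from (2.2). Suppose instead that $u:=u^{\rm D}_\gamma\ne u^{\rm R}_\gamma$, and put
$$\varphi(s,a,p)=r(s,a)+\gamma p_{s,a}u-u(s).$$
A maximizing rule $f$ in (2.1) satisfies $\varphi(s,f(s),p)\ge0$ for all $s$ and $p$. The randomized Bellman operator dominates the deterministic one and does not fix $u$. Hence there are $s^*\in S$, $d^*\in\Delta(A)$ and $c>0$ with
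$$\sum_ad^*(a)\varphi(s^*,a,p)\ge c\qquad\text{for all }p\in\mathcal P.$$

For each nonempty $U\subsetneq S$, some $s\notin U$ has $\min_{p_s}p_{s,f(s)}(U)>0$. Otherwise, compactness and rectangularity would give a kernel under which $S\setminus U$ is closed. (In particular, Assumption 1 holds.) Start from $U=\{s^*\}$ and add such states one at a time. This shows that, for some $\rho>0$, the rule $f$ reaches $s^*$ within $|S|$ steps with probability at least $\rho$, from any state and against any adversary.

Apply Proposition 1 with $d\equiv d^*$, $n_t=\lfloor t/|S|\rfloor$ and $M(h_t)=\mathbf 1\{t\ge t_0,\ x_t=s^*\}$. For every $s$ and $\kappa$,
$$\begin{aligned}v_\gamma(s,\pi,\kappa)-u(s)&=\sum_{t\ge0}\gamma^tE\,\varphi(X_t,A_t,\kappa_t)\\&\ge\sum_{t\ge t_0}\gamma^t\big(c\,P(X_t=s^*)-\|\varphi\|_\infty\varepsilon_t\big)\\&\ge\gamma^{t_0}\Big(c\rho\gamma^{|S|}-\|\varphi\|_\infty\sum_{t\ge t_0}\varepsilon_t\Big).\end{aligned}$$
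The last expression does not depend on $s$ or $\kappa$, and it is positive for large $t_0$. This proves part 1.

For convex $\mathcal P_s$, the minimax theorem identifies the operator in (3.1) with the randomized Bellman operator. Its unique fixed point is $u^{\rm R}_\gamma$, so part 2 follows. ∎

## Appendix D. Proof of Theorem 3

Theorem 1 gives $v_\gamma(I)\ge-O(\log H)$. For the reverse bound, fix $\pi\in\Pi^{\rm D}_{\rm H}$ and take $H$ large.

Round $k$ starts at $I$ at time $2k$, where the adversary chooses $(y_k,z_k)$. Given these choices, let $\xi_k\in\{\pm1\}$ be independent with means $z_k$. We use $\xi_k$ as the outcome of a toss in round $k$, if one is made. The action $a_k$ is a function of $(y_j,\xi_j)_{j<k}$. With $\beta=\gamma^2$,
$$v_\gamma(I,\pi,\kappa)\le\sum_{k\ge0}\beta^kE\big[\gamma a_ky_k-\mathbf 1\{a_k=0\}\ \big|\ y,z\big].\tag{D.1}$$

Draw all $y_k$ and $z_k$ independently and uniformly. The infimum over $\kappa$ is at most any average over these draws. Unconditionally, the $y_k$ and $\xi_k$ are independent uniform signs.

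Set $T=\lfloor H\rfloor$ and $m=\lfloor\frac16\log_4T\rfloor$. Then $\beta^k\ge1/16$ for $k\le T$. Let $\mathcal E_k$ be the event that fewer than $m$ tosses occur before round $k$.

**Case 1: $P(\mathcal E_T)\le1/2$.** Since $E[a_ky_k]=0$, the average of (D.1) is at most $-m/32$.

**Case 2: $P(\mathcal E_T)>1/2$.** Let $\bar a_k=E[a_k\mid y,z]$, which depends only on $(y_j,z_j)_{j<k}$. Define
$$Z=\sum_{k<T}\beta^ky_k\bar a_k,\qquad K=-\min_{y,z}Z.$$
Fix the first $T$ pairs $(y_k,z_k)$ at a minimizer, and average (D.1) over the later pairs. This gives $\inf_\kappa v_\gamma(I,\pi,\kappa)\le-\gamma K$. We bound $K$ from below through the variance of $Z$.

For fixed $y$, expand $a_k=\sum_Jc_J\prod_{j\in J}\xi_j$. Then $\bar a_k=\sum_Jc_J\prod_{j\in J}z_j$, so
$$E[\bar a_k^2\mid y]=\sum_J4^{-|J|}c_J^2\ge4^{-m}\sum_{|J|<m}c_J^2.$$

The function $a_k$ is computed by a decision tree whose queries to $\xi$ are the tosses. The function $a'_k=a_k\mathbf 1_{\mathcal E_k}$ keeps only the leaves of depth less than $m$, so it has degree less than $m$. Moreover, $a_ka'_k=(a'_k)^2$. Projecting $a_k$ onto degrees below $m$ and applying Cauchy–Schwarz gives
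$$\sum_{|J|<m}c_J^2\ge E[(a'_k)^2\mid y]=P(a_k\ne0,\ \mathcal E_k\mid y).$$

On $\mathcal E_T$, at least $T-m$ rounds $k<T$ have $a_k\ne0$. The summands of $Z$ are martingale differences bounded by $1$. Therefore, for an absolute constant $c_1>0$,
$$EZ^2=\sum_{k<T}\beta^{2k}E\bar a_k^2\ge2^{-9}4^{-m}(T-m)\ge c_1T^{5/6}.$$

Integrating Azuma's inequality gives $EZ^4\le16T^2$. Since $EZ=0$ and $Z\ge-K$, we also have $E|Z|\le2K$. By Hölder's inequality,
$$(EZ^2)^3\le(E|Z|)^2\,EZ^4\le64K^2T^2.$$
Hence $K\ge c_2T^{1/4}$ for an absolute constant $c_2>0$.

In both cases, $\inf_\kappa v_\gamma(I,\pi,\kappa)\le-c_3\log H$, with $c_3>0$ independent of $\pi$. ∎

## Appendix E. Proof of Theorem 4

### E.1 Meeting Games

A *meeting game* has two players, with disjoint finite position sets $V_1,V_2$ and given initial positions. It has a finite move set $A_0$, an input alphabet $J=\{0,1\}^2$, updates $\Phi:V_i\times A_0\times J\to V_i$, and a set $\mathcal C\subset V_1\times V_2$.

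In each round, each player chooses a move as a function of its own sequence of positions. It then receives an input, and its position is updated. A pair of strategies *wins* if, for every two input sequences, the positions in some common round form a pair in $\mathcal C$. It *wins by round $k$* if that round can always be taken to be at most $k$. The initial positions are those of round $0$.

We use the following result [4, Theorem 6.1.2]. It concerns nondeterministic one-tape Turing machines in a normal form called *simple*, which suffices both for recursively enumerable languages and for NEXP.

> For each simple machine there is a finite tile set with horizontal and vertical compatibility relations, and a linear-time map from inputs $w$ to tile words $\tilde w$ of the same length, with the following properties. If the machine accepts $w$ in time $t$, then every torus $\mathbb Z_m^2$ with $m>t+|w|+2$ has a tiling whose first row begins with $\tilde w$. If it does not accept $w$, no torus with $m\ge\max\{2,|w|\}$ has such a tiling.

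The word $\tilde w$ can be replaced by a single *seed tile* required at the origin. Add a marked copy of each letter occurrence in $\tilde w$, with the compatibilities of the original. Require each marked copy except the last to have the next one on its right, and let the first be the seed. A tiling beginning with $\tilde w$ can be marked. Conversely, a seeded tiling of any torus lifts periodically to a large torus, where erasing the marks gives a tiling beginning with $\tilde w$.

**Lemma 1.** *Fix a simple machine. From an input $w$, one can construct a meeting game in polynomial time such that:*

- *if $w$ is accepted in time $t$, some pair wins by round $1+\lceil\log_2(t+|w|+3)\rceil$;*
- *if $w$ is not accepted, no pair wins.*

*Proof.* Inputs are read as pairs of binary digits, least significant first. Player 1 reads a cell $x$. Player 2 reads the corner $y$ of the square $y+\{0,1\}^2$. The four cells of a square have distinct residues modulo $2$.

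After reading at least one digit pair, each player is in a *reading position*.

- Player 1's position records $x\bmod2$, the current digit pair of $x$, and whether all digits so far are zero.
- Player 2's position records $y\bmod2$, the current digit pairs of all four cells, and the two carry bits needed to compute the next ones.

The first move always reads. From a reading position, a player may read again or *answer*.

- Player 1 answers with a tile, which must be the seed if all its digits were zero.
- Player 2 answers with a compatible tiling of its $2\times2$ square.

An answer leads to an *answer position*, which records the tiles and the residue modulo $2$. Answer positions and inadmissible moves lead to an absorbing dead position.

Call the cell of the square that is congruent to $x$ modulo $2$ the *matching cell*. The set $\mathcal C$ consists of two kinds of pairs:

- (a) reading positions in which $x$ and the matching cell have different current digit pairs;
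- (b) answer positions that give $x$ and the matching cell the same tile.

Suppose $\mathbb Z_{2^k}^2$ has a seeded tiling. Let both players read $k$ digit pairs and answer according to it. If (a) does not occur, then $x$ equals the matching cell modulo $2^k$, so (b) occurs in round $k+1$.

Conversely, suppose a pair wins. Feed the players the expansions of nonnegative integer vectors with $x\in y+\{0,1\}^2$. Then (a) never occurs, so the players must answer in the same round and agree.

Let $k\ge1$ be the least number of digit pairs after which either player stops reading on some input. The decisions at that point depend only on $x$ and $y$ modulo $2^k$. Any incident cell and square in $\mathbb Z_{2^k}^2$ lift to integer vectors as above. So if one of the two players stops after $k$ digit pairs, both answer then, and they agree.

The incidence graph of cells and squares is connected. Hence the players answer on every cell and every square after exactly $k$ digit pairs. Player 1's answers form a seeded tiling, because every pair of adjacent cells lies in a square. Thus $w$ is accepted. ∎

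### E.2 Simulation by an RMDP

A coin toss will create one history for each player. To detect a meeting, we merge the two positions into a single state. This erases the identity of the player, so we let the adversary restore it and let the controller audit that choice. The rewards make a justified audit profitable and an unjustified one unprofitable.

Add a *parking position* $*_i$ to each side, with $\Phi(*_i,\cdot,\cdot)=*_i$. Put
$$W_i=V_i\cup\{*_i\},\qquad n=\max_i|W_i|,\qquad\eta=\frac1{2n}.$$
Let $\operatorname{next}$ be a permutation that acts as a single cycle on each $W_i$. Fix an integer $\Lambda\ge4n$.

**States.** A clock cycles through $\ell=|\mathcal C|(n+2)+1$ phases, advancing once per step. For each $c\in\mathcal C$ in turn, there is an *offer* phase, then a *gate* phase, then $n$ *audit* phases. One *move* phase ends the cycle.

The states are a start $s_0$, two absorbing states $\top$ and $\bot$, and the pairs (phase, position). In the gate phase of $c=(q_1,q_2)$, the two states with positions $q_1$ and $q_2$ are merged into one.

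**Actions.** An action consists of a move in $A_0$, a label in $\{1,2\}$, and a flag, *stay* or *search*.

**Transitions.**

- *Start.* The process enters the first phase at either player's initial position, with probability $1/2$ each.
- *Offer.* The adversary keeps the position $q\in W_i$ or replaces it by $*_i$.
- *Gate.* At the merged state, the adversary chooses $q_1$ or $q_2$, independently of the action. Elsewhere the position is kept.
- *Audit.* The adversary guesses a label. An action with the other label leads to $\top$. If the guess is correct, *stay* keeps $q$, while *search* leads to $\bot$ with probability $\eta$ and to $\operatorname{next}(q)$ otherwise.
- *Move.* The adversary chooses $j\in J$, and the move $\alpha$ leads to $\Phi(q,\alpha,j)$.

Each $\mathcal P_s$ thus has at most four blocks.

**Rewards.** The reward is $\Lambda$ at $\top$, $-2/\eta=-4n$ at $\bot$, $1$ at parking positions, and $0$ elsewhere.

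**Lemma 2.** *This RMDP has the following properties.*

1. *$u^{\rm D}_\gamma(s_0)=0$, and $v_\gamma(s)=u^{\rm D}_\gamma(s)$ for all $s\ne s_0$.*
2. *If no pair wins, then $v_\gamma(s_0)=0$ for all $\gamma$.*
3. *If a pair wins by round $k$ and $\Lambda\gamma^n\ge8n+2$, then $v_\gamma(s_0)\ge\gamma^{(k+1)\ell}H/2$.*

*Proof of 1.* The function $u(s)=r(s)H$ solves the deterministic Bellman equation. At an audit state, staying has worst-case value $r(s)H$, while searching has worst-case value at most $r(s)+\gamma(-2H+H)$. The other states are immediate.

From $s\ne s_0$, at each time at most one unabsorbed history has positive probability. A Markov adversary can therefore choose, inductively in time, the minimizing block for the action taken at that history. This gives $v_\gamma(s)\le u(s)$, and (2.2) gives equality.

From $s_0$, there are at most two such histories at each time. We call the one that started in $V_i$ *token $i$*, and call its probability its *mass*.

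*Proof of 2.* Fix $\pi$. Say that the adversary treats a token *faithfully* if it never parks it, restores its position at every gate, and guesses its labels correctly. Under faithful treatment, and until it searches, the history of token $i$ is determined by its sequence of positions in the meeting game. Hence $\pi$ induces a strategy for player $i$, which we extend arbitrarily after a search.

This pair of strategies does not win, so some two input sequences keep it out of $\mathcal C$ forever. Let the adversary supply those inputs and treat both tokens faithfully, up to and including the first time $\tau\le\infty$ at which a token searches. The tokens occupy different states throughout, so a Markov adversary can do this. All rewards through time $\tau$ are zero.

After $\tau$, the adversary parks both tokens at every offer and keeps guessing correctly. Each gate immediately follows an offer, so no token enters a merged state again. The tokens therefore stay on their own sides, correct guessing remains possible, and $\top$ is never reached.

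The first search sends mass at least $\eta/2$ to $\bot$. The expected reward at each later time is thus at most $1-(\eta/2)(2/\eta)=0$. So $v_\gamma(s_0)\le0$, and (2.2) gives equality.

*Proof of 3.* Let token $i$ always use label $i$. It follows player $i$'s winning strategy until it is parked or sent to the wrong side, and makes arbitrary moves afterwards. The first time it leaves a gate on the wrong side, it searches during the next $n$ audit steps. At all other times it stays.

Each token searches at most $n$ times. So a token that has not been sent to $\top$ has mass at least $\frac12(1-\eta)^n\ge\frac14$. The mass at $\bot$ never exceeds $n\eta=\frac12$, and it contributes at least $-2n$ to each expected reward.

Fix $\kappa$. Let $\tau\le\infty$ be the first time at which the adversary guesses a token's label incorrectly or sends a token to the wrong side. Put $T=(k+1)\ell$.

Through time $\tau$, both tokens have mass $1/2$ and rewards are nonnegative. If $T\le t\le\tau$, some token is parked at time $t$. Otherwise neither token has ever been parked, so both have followed the winning strategies. They would then have entered the same merged state before time $T$, where either exit sends one of them to the wrong side. Hence
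$$E\,r(X_t)\ge\tfrac12\qquad\text{for }T\le t\le\tau.\tag{E.1}$$

If $\tau<\infty$, we claim that a token reaches $\top$ by time $\tau+n+1$. This is immediate after a wrong guess. Otherwise exactly one token changes side at time $\tau$, since that phase has only one merged state. During the next $n$ steps, this token runs through all positions on its new side, while the other token stays. Unless a guess has already failed, the two occupy the same audit state at some time. Their labels differ, so one of them goes to $\top$.

It follows that
$$\sum_{t>\tau}\gamma^tE\,r(X_t)\ge\gamma^{\tau+1}H\Big(\frac{\Lambda\gamma^n}4-2n\Big)\ge\frac{\gamma^{\tau+1}H}2.$$
Together with (E.1), this gives $v_\gamma(s_0,\pi,\kappa)\ge\gamma^TH/2$, whether $\tau<T$ or $\tau\ge T$. ∎

### E.3 Completion of the Proof

**Part 1.** Apply Lemmas 1 and 2 to a machine with an undecidable language, taking $\Lambda=\lceil(8n+2)\gamma^{-n}\rceil$. The DPP holds exactly when the input is not accepted.

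**Part 2.** For hardness, use a machine that accepts an NEXP-complete language in exponential time. Lemma 1 gives a polynomial bound $k$ on the winning round. Take $\Lambda=16n+4$ and $H=2(k+1)\ell$, so that
$$\gamma^n\ge\gamma^{(k+1)\ell}\ge\tfrac12.$$
Accepted inputs give $v_\gamma(s_0)\ge H/4\ge1$. All other inputs give $v_\gamma(s_0)=0$.

For membership, choose a polynomially large $T$ with $\gamma^TH\|r\|_\infty\le1/8$. Guess a deterministic policy for the first $T$ periods, which is a table of exponential size. Evaluate its truncated reward against each of the exponentially many sequences of $T$ listed kernels. Accept if every result is at least $\lambda+1/2$. This separates the two cases in nondeterministic exponential time.

**Part 3.** Use the machine of part 1 with $\Lambda=16n+4$. The condition $\Lambda\gamma^n\ge8n+2$ holds for all $\gamma$ near $1$. Lemma 2 then gives the two stated alternatives, according to whether the input is accepted.

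**Communication.** In parts 1 and 2, add an action that moves to a uniformly random state under every block, with reward $-\lceil2\Lambda H\rceil$. Assumption 1 now holds.

From its first use of this action, a policy earns at most $-\Lambda H$. Every continuation that avoids the action earns at least $-\Lambda H$. So the action can be removed from any policy without loss against any adversary, and $v_\gamma$ is unchanged. The same comparison in (2.1) shows that $u^{\rm D}_\gamma$ is unchanged. ∎

## References

1. R. J. Aumann, Y. Katznelson, R. Radner, R. W. Rosenthal and B. Weiss. Approximate purification of mixed strategies. *Mathematics of Operations Research* 8, 1983.
2. L. Babai, L. Fortnow and C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity* 1, 1991.
3. D. S. Bernstein, R. Givan, N. Immerman and S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research* 27, 2002.
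4. E. Börger, E. Grädel and Y. Gurevich. *The Classical Decision Problem*. Springer, 1997. Theorem 6.1.2 is restated as Theorem 3.2 in S. Tobies, arXiv:1106.0239.
5. M. Budinich and L. Fortnow. Repeated matching pennies with limited randomness. arXiv:1102.1096.
6. K. Chatterjee and L. Doyen. Partial-observation stochastic games: How to win when belief fails. arXiv:1107.2141.
7. O. Gossner and N. Vieille. How to play with a biased coin? *Games and Economic Behavior* 41, 2002.
8. J. Grand-Clément and N. Vieille. Playing against a stationary opponent. arXiv:2503.15346.
9. G. Iyengar. Robust dynamic programming. *Mathematics of Operations Research* 30, 2005.
10. J. Kamp, A. Rao, S. Vadhan and D. Zuckerman. Deterministic extractors for small-space sources. *Journal of Computer and System Sciences* 77, 2011.
11. A. Neyman and D. Okada. Repeated games with bounded entropy. *Games and Economic Behavior* 30, 2000.
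12. A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research* 53, 2005.
13. G. L. Peterson and J. H. Reif. Multiple-person alternation. *FOCS*, 1979.
14. M. Suilen and G. A. Pérez. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698.
15. S. Wang and N. Si. Non-rectangular average-reward robust MDPs: Optimal policies and their transient values. arXiv:2603.00945.
16. S. Wang, N. Si, J. Blanchet and Z. Zhou. On the foundation of distributionally robust reinforcement learning. arXiv:2311.09018.
17. W. Wiesemann, D. Kuhn and B. Rustem. Robust Markov decision processes. *Mathematics of Operations Research* 38, 2013.
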